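\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kk}{\mathbf{k}}
\DeclareMathOperator{\vol}{vol}

\title{The cost of improving the additive bound for the difference between lattice submodular functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ and $g$ be lattice submodular on $\{0,\ldots,k\}^n$, with $g$ monotone. McMeel and Parpas bound the minimum of $f-g$ to within the range $G$ of $g$. We ask what it costs to reduce this error to $\eps G$. For $k\ge 4n^3/\eps$, we show that every randomised algorithm needs at least $\frac16\bigl(\frac{13}{48\eps}\bigr)^{n-1}-1$ function evaluations. Conversely, for every $\gamma>0$ and all sufficiently small $\eps$, we give a deterministic algorithm that performs $\mathcal{O}_\gamma(n)\bigl(\frac{1+\gamma}{e\eps}\bigr)^{n-1}$ submodular minimisations, however large $k$ is. For small $\eps$, the bases of the two exponentials differ by a factor less than $1.36$. We also relate the number of modular lower bounds needed to approximate $g$ to the packing density of the cross-polytope.
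\end{abstract}

\section{Introduction}
Submodular functions can be minimised in polynomial time \cite{schrijver}, but many objectives are only the difference of two such functions. Examples arise in structure learning and feature selection \cite{nb,ib}. The standard method for them, known as SubSup, replaces the subtracted function by a modular lower bound and minimises the result.

We work on the lattice $\X=\{0,\ldots,k\}^n$ with $n\ge2$, and write $\kk=(k,\ldots,k)$ and $\partial_i g(x)=g(x+e_i)-g(x)$. A function $g$ is \emph{lattice submodular} if $\partial_i g(x)$ is non-increasing in $x_j$ for all $j\neq i$. Nothing is assumed about its dependence on $x_i$. The function is \emph{monotone} if every $\partial_i g$ is non-negative, and \emph{modular} if it is a sum of functions of one variable.

McMeel and Parpas \cite{mp} study the minimisation of $v=f-g$ for lattice submodular $f$ and $g$. Their running example has $n$ sensor sites, each offering a range of strengths, and weighs information against a cost with bulk discounts. They also apply their methods to discretised continuous problems, where $k$ is large.

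The function $g$ becomes monotone when we subtract the modular function $\sum_i g(k,\ldots,k,x_i,k,\ldots,k)$. Subtracting this from $f$ as well leaves $v$ unchanged. We therefore assume throughout that $g$ is monotone, and put $G=g(\kk)-g(0)$. The first additive bound in \cite[Lemma 4.2]{mp} is then the left-hand inequality in
\begin{equation}\label{eq:mp}
\min f-g(\kk)\ \le\ \min v\ \le\ \min f-g(0).
\end{equation}
So one submodular minimisation locates $\min v$ to within $G$. We ask how far this can be improved.

\begin{defn}[Additive approximation]
Let $0<\eps<1$. An \emph{$\eps$-solution} is a point $x\in\X$ with $v(x)\le\min v+\eps G$. An \emph{$\eps$-bound} is a number in the interval $[\min v-\eps G,\ \min v]$.
\end{defn}

For set functions, Iyer and Bilmes \cite{ib} proved \eqref{eq:mp} and gave an exponential lower bound for multiplicative approximation. The hard functions of \cite{ghim,sf} also rule out any fixed $\eps<1$ with polynomially many evaluations. However, a lower bound for set functions on $n$ elements cannot exceed the order of $2^n$, so it says little about the price of accuracy on a lattice. The later algorithms of \cite{eoh,ohe} guarantee forms of local optimality. For a global guarantee one can enumerate all $(k+1)^n$ points, or round each coordinate separately and solve $(1+n/\eps)^n$ subproblems.

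We show that for large $k$ the cost is governed by $(c/\eps)^{n-1}$, and we confine the constant $c$ to a short interval. When $k\ge4n^3/\eps$, finding an $\eps$-solution or an $\eps$-bound takes at least $\frac16(\frac{13}{48\eps})^{n-1}-1$ evaluations (Theorem~\ref{thm:lower}). For every $k$ and every $\gamma>0$, both can be found with $\mathcal{O}_\gamma(n)(\frac{1+\gamma}{e\eps})^{n-1}$ SubSup steps, once $\eps$ is small in terms of $\gamma$ (Theorem~\ref{thm:upper}). Each step costs a number of evaluations polynomial in $n$ and $k$. The two constants are $13/48\approx0.271$ and $1/e\approx0.368$. We do not determine the exact constant.

We also count the lower bounds of the kind used by SubSup that are needed to approximate $g$ everywhere. For fixed $n$ and unrestricted $k$, the worst case is $\Theta(\eps^{-(n-1)})$. In comparison, $\mathcal{O}(\eps^{-n/2})$ affine bounds suffice for a Lipschitz convex function \cite{dudley}; see \cite{pirani} for recent results on differences of convex functions. For this count the constant lies between $1/4$ and $1/e$. We show that raising $1/4$ would give an exponential improvement on the Minkowski--Hlawka bound for packing cross-polytopes (Theorem~\ref{thm:packing}).

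\subsection{Outline}
Section 2 recalls the modular lower bounds, partitions the lattice into boxes, and estimates the error of a lower bound within a box. Section 3 gives the algorithm. Section 4 constructs the hard instances and makes the connection with packings. Section 5 lists what remains open.

\section{Preliminaries}
We write $d=n-1$, $t^+=\max(t,0)$ and $|x|=\sum_i x_i$. If $G=0$ then $g$ is constant and one minimisation solves the problem. In Sections 2, 3 and 4.1 we therefore shift and rescale so that $g(0)=0$ and $G=1$.

\subsection{Chain bounds}
A \emph{chain} is a sequence $0=y^0<y^1<\cdots<y^{nk}=\kk$ in which each step raises one coordinate by one. Let $\omega_i(t)$ be the increase in $g$ at the step that raises coordinate $i$ to $t$. The associated \emph{chain bound} \cite{bach,mp} is the modular function
\[
h(x)=g(0)+\sum_{i=1}^n\sum_{t=1}^{x_i}\omega_i(t).
\]
It equals $g$ on the chain. It is at most $g$ everywhere, as one sees by summing the increments of $g$ along the points $\min(x,y^j)$. Adding a modular function to $g$ adds the same function to $h$.

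A \emph{SubSup step} minimises $f-h$ over $\X$ for one chain bound $h$. This is a submodular minimisation over a ring family on $nk$ elements, so it can be done exactly with a number of evaluations polynomial in $n$ and $k$ \cite{schrijver}.

\begin{defn}[Cover]
A family $\mathcal{H}$ of chain bounds is an \emph{$\eps$-cover} of $g$ if $\max_{h\in\mathcal{H}}h(x)\ge g(x)-\eps G$ for all $x\in\X$. We let $N(n,\eps)$ be the supremum, over all $k$ and all monotone lattice submodular $g$, of the least size of an $\eps$-cover.
\end{defn}

\begin{lem}\label{lem:cover}
Let $\mathcal{H}$ be an $\eps$-cover. Let $\ell$ be the minimum of $f(x)-h(x)$ over $x\in\X$ and $h\in\mathcal{H}$, attained at $\hat x$. Then $\hat x$ is an $\eps$-solution and $\ell-\eps G$ is an $\eps$-bound.
\end{lem}
\begin{proof}
Every $h$ is at most $g$, so $\min v\le v(\hat x)\le\ell$. The cover property at a minimiser of $v$ gives $\ell\le\min v+\eps G$.
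\end{proof}

\subsection{A partition into boxes}
We cut the lattice one coordinate at a time, letting each cut depend on the earlier ones. Similar recursive partitions are used for the star discrepancy in \cite{thiemard} and for submodular set functions in \cite{fkv}.

\begin{lem}\label{lem:boxes}
For any $\tau>0$, the lattice can be partitioned into at most $n\binom{d+\lfloor1/\tau\rfloor}{d}$ boxes $[a,b]$ with the following property. For each box there are a modular function $m$ and strictly increasing functions $u_i:\{a_i,\ldots,b_i\}\to[0,\tau)$ such that $\tilde g=g-m$ satisfies
\begin{equation}\label{eq:lip}
0\le\partial_i\tilde g(y)\le u_i(y_i+1)-u_i(y_i)
\end{equation}
whenever $y$ and $y+e_i$ lie in the box. The construction uses $\mathcal{O}(nk)$ evaluations per box.
\end{lem}
\begin{proof}
Let $i\le d$, and suppose intervals $[a_j,b_j]$ have been chosen for $j<i$. The function
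\[
U_i(t)=g(a_1,\ldots,a_{i-1},t,0,\ldots,0)-g(a_1,\ldots,a_{i-1},0,\ldots,0)
\]
is non-negative and non-decreasing. We branch over the maximal intervals $[a_i,b_i]$ on which $\lfloor U_i/\tau\rfloor$ is constant, and call this constant $l_i$. The labels $l_1,\ldots,l_d$ determine the branch, and
\[
\tau\sum_{i\le d}l_i\le\sum_{i\le d}U_i(a_i)=g(a_1,\ldots,a_d,0)\le1.
\]
So there are at most $\binom{d+\lfloor1/\tau\rfloor}{d}$ branches. Within a branch, monotonicity and submodularity give
\begin{equation}\label{eq:U}
0\le\partial_i g(y)\le U_i(y_i+1)-U_i(y_i)\qquad(i\le d).
\end{equation}

For the last coordinate, write $a'=(a_1,\ldots,a_d)$ and $b'=(b_1,\ldots,b_d)$, and put
\[
m(y)=g(b',y_n),\qquad U_n(t)=g(a',t)-g(b',t).
\]
Submodularity gives $\partial_ng(b',y_n)\le\partial_ng(y)\le\partial_ng(a',y_n)$. Hence
\[
0\le\partial_n\tilde g(y)\le U_n(y_n+1)-U_n(y_n),
\]
while $\partial_i\tilde g=\partial_ig$ for $i\le d$. Summing \eqref{eq:U} along a path from $(a',t)$ to $(b',t)$ shows that $-d\tau<U_n(t)\le0$. Thus $\lfloor U_n/\tau\rfloor$ takes at most $n$ values, and we cut the last coordinate into the corresponding intervals.

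Finally, let $u_i(t)=U_i(t)-U_i(a_i)+\xi(t-a_i)$, where $\xi>0$ is small enough that $u_i(b_i)<\tau$ for every $i$.
\end{proof}

\subsection{An error bound from the extension}
Fix one of these boxes. We use the domain of Bach's extension \cite{bach}, with an inner product adapted to the box. Vectors are indexed by the pairs $(i,t)$ with $a_i<t\le b_i$, and we put
\[
\mu_i(t)=u_i(t)-u_i(t-1),\qquad
\langle\rho,\rho'\rangle=\sum_{i,t}\mu_i(t)\rho_i(t)\rho'_i(t).
\]
The corresponding norm is $\|\cdot\|$. Let $\mathcal{K}$ be the convex set of vectors $\rho$ whose entries lie in $[0,1]$ and are non-increasing in $t$. A point $x$ of the box is represented by $\chi^x\in\mathcal{K}$, where $\chi^x_i(t)$ is $1$ for $t\le x_i$ and $0$ otherwise.

Given $\rho\in\mathcal{K}$, the greedy algorithm sorts the pairs $(i,t)$ by decreasing $\rho_i(t)$, breaking ties in favour of smaller $t$. Making the increments in this order leads from $a$ to $b$. We complete this path to a chain in any way, and call its chain bound $h_\rho$.

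Write the increase in $\tilde g$ at the step $(i,t)$ as $\mu_i(t)w_i(t)$. By \eqref{eq:lip}, the vector $w=w(\rho)$ has entries in $[0,1]$. For $x$ in the box we have
\begin{equation}\label{eq:gap}
g(x)-h_\rho(x)=\tilde g(x)-\tilde g(a)-\langle w,\chi^x\rangle.
\end{equation}

\begin{lem}\label{lem:key}
For every $\rho\in\mathcal{K}$ and every $x$ in the box,
\[
g(x)-h_\rho(x)\le\|\rho-\chi^x\|^2+\langle w-\rho,\ \rho-\chi^x\rangle.
\]
\end{lem}
\begin{proof}
Let $0<\theta<1$. The indicator vector of $\{(i,t):\rho_i(t)>\theta\}$ is $\chi^y$ for a point $y$ of the chain. By \eqref{eq:lip},
\begin{align*}
\tilde g(x)\le\tilde g(\max(x,y))&\le\tilde g(y)+\langle\chi^x,1-\chi^y\rangle\\
&=\tilde g(a)+\langle w,\chi^y\rangle+\langle\chi^x,1-\chi^y\rangle.
\end{align*}
Integrating over $\theta$ replaces $\chi^y$ by $\rho$. As $\chi^x$ is a $0$--$1$ vector, we have $\langle\chi^x,1-\rho\rangle=\langle\chi^x,\chi^x-\rho\rangle$. Equation \eqref{eq:gap} now gives
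\[
g(x)-h_\rho(x)\le\langle w-\chi^x,\ \rho-\chi^x\rangle,
\]
which is the claim.
\end{proof}

Suppose that $\chi^x$ is close to $\rho$ but $h_\rho$ is a poor bound at $x$. The lemma says that a short step in the direction $\rho-w$ brings $\rho$ closer to $\chi^x$. This direction does not depend on $x$, so one sequence of steps serves all nearby points at once.

\section{The algorithm}
It remains to find a small set of starting vectors such that every $\chi^x$ is close to one of them. We build them from the logistic function $\sigma(t)=1/(1+e^{-t})$. Its squared distance from a unit step at $y$ is
\[
\kappa(y)=\int_{-\infty}^y\sigma(t)^2\,dt+\int_y^\infty(1-\sigma(t))^2\,dt.
\]
Forecasters know this as the continuous ranked probability score \cite{gr} of the logistic distribution. From $\sigma'=\sigma(1-\sigma)$ we obtain its closed form
\begin{equation}\label{eq:kappa}
\kappa(y)=\ln(1+e^y)+\ln(1+e^{-y})-1=-\ln\sigma'(y)-1.
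\end{equation}

We use the following theorem of Rogers and Zong \cite{rz}. If $K$ and $H$ are convex bodies in $\R^\nu$ with $\nu\ge3$, then $K$ can be covered by at most
\[
(\nu\ln\nu+\nu\ln\ln\nu+5\nu)\,\frac{\vol(K-H)}{\vol(H)}
\]
translates of $H$, where $K-H=\{y-y':y\in K,\ y'\in H\}$.

\begin{lem}\label{lem:centres}
For every $\gamma>0$ there are an integer $\nu$, a number $A\ge e^2$ and a set $\mathcal{C}\subset\R^\nu$ of size at most $((1+\gamma)A/e^2)^\nu$ with the following property. For every $y\in[0,A]^\nu$, some $c\in\mathcal{C}$ satisfies $\sum_i\kappa(y_i-c_i)\le\nu$.
\end{lem}
\begin{proof}
The function $\kappa$ is convex, grows linearly at infinity, and has $\kappa(0)<1$. So $H=\{y\in\R^\nu:\sum_i\kappa(y_i)\le\nu\}$ is a convex body.

Let $Y_1,\ldots,Y_\nu$ be independent with density $\sigma'$. Each $\kappa(Y_i)$ has finite positive variance, and its mean is
\[
\int\bigl(\sigma^2(1-\sigma)+(1-\sigma)^2\sigma\bigr)=\int\sigma'=1.
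\]
By the central limit theorem, the event $\nu-\nu^{2/3}\le\sum_i\kappa(Y_i)\le\nu$ has probability at least $1/3$ for large $\nu$. By \eqref{eq:kappa}, the joint density on this event is at most $\exp(-2\nu+\nu^{2/3})$. Hence
\[
\vol(H)\ge\tfrac13\exp(2\nu-\nu^{2/3}).
\]
Fix $\nu$ so large that $6(\nu\ln\nu+\nu\ln\ln\nu+5\nu)\exp(\nu^{2/3})\le(1+\gamma)^\nu$ as well. Then fix $A\ge e^2$ so large that $\vol([0,A]^\nu-H)\le2A^\nu$. The theorem of Rogers and Zong with $K=[0,A]^\nu$ gives $\mathcal{C}$.
\end{proof}

The objects $\nu$, $A$ and $\mathcal{C}$ depend only on $\gamma$. We set
\[
n'=\nu\lceil n/\nu\rceil,\quad r=\frac{\eps}{1+\gamma},\quad\lambda=\frac r{n'},\quad\tau=A\lambda,\quad\eta=\frac\gamma A,\quad T=\Bigl\lceil\frac A{\gamma^2}\Bigr\rceil.
\]
For a box and a vector $c\in\mathcal{C}^{n'/\nu}\subset\R^{n'}$, define the starting vector $\rho^c$ by
\[
\rho^c_i(t)=\frac1{\mu_i(t)}\int_{u_i(t-1)}^{u_i(t)}\bigl(1-\sigma(y/\lambda-c_i)\bigr)\,dy.
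\]
It lies in $\mathcal{K}$ because $\sigma$ is increasing. Let $\Pi$ be the projection onto $\mathcal{K}$ in the norm of the box. It is a weighted isotonic regression and needs no further evaluations.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{Lattice submodular $f$ and $g$, with $g$ monotone, $g(0)=0$ and $G=1$; parameters $\eps$ and $\gamma$.}
\Output{An $\eps$-solution and an $\eps$-bound.}
\BlankLine
Partition $\X$ by Lemma~\ref{lem:boxes} with parameter $\tau$\;
\ForEach{box and each $c\in\mathcal{C}^{n'/\nu}$}{
 $\rho\leftarrow\rho^c$\;
 \For{$j=0,\ldots,T-1$}{
  Compute $h_\rho$ and $w=w(\rho)$ by the greedy algorithm\;
  Minimise $f-h_\rho$, and record the minimiser and the value\;
  $\rho\leftarrow\Pi\bigl(\rho+\eta(\rho-w)\bigr)$\;
 }
}
Return the minimiser with the least recorded value $\ell$, and $\ell-\eps$\;
\caption{Covering SubSup algorithm.}
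\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $\gamma>0$ there is a constant $C$ such that the following holds for all $n\ge2$, $k\ge1$ and $0<\eps<1$. For lattice submodular $f$ and $g$ with $g$ monotone, Algorithm~\ref{alg} returns an $\eps$-solution and an $\eps$-bound after at most
\begin{equation}\label{eq:count}
Cn\left(\frac{(1+\gamma)^2}{e\eps}+C\right)^{n-1}
\end{equation}
SubSup steps. Its chain bounds form an $\eps$-cover, so \eqref{eq:count} also bounds $N(n,\eps)$. The number of evaluations is at most \eqref{eq:count} times a polynomial in $n$ and $k$.
\end{theorem}
\begin{proof}
Fix $x\in\X$ and consider its box. We first find a starting vector near $\chi^x$. On the interval $(u_i(t-1),u_i(t)]$, the indicator of $y\le u_i(x_i)$ is constant and equal to $\chi^x_i(t)$. Jensen's inequality on each such interval gives
\[
\|\rho^c-\chi^x\|^2\le\lambda\sum_{i=1}^n\kappa\bigl(u_i(x_i)/\lambda-c_i\bigr).
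\]
The numbers $u_i(x_i)/\lambda$ lie in $[0,A]$. Pad them with zeros to length $n'$, and apply Lemma~\ref{lem:centres} to each block of $\nu$ coordinates. As $\kappa\ge0$, we obtain a $c$ with $\|\rho^c-\chi^x\|^2\le\lambda n'=r$.

Next we follow the inner loop for this $c$, using the usual distance argument for projected subgradient methods. Let $\rho^j$ be the iterates, $w^j=w(\rho^j)$, and $D_j=\|\rho^j-\chi^x\|^2$. Suppose for a contradiction that
\[
g(x)-h_{\rho^j}(x)>\eps=(1+\gamma)r\qquad\text{for all }j<T.
\]
If $D_j\le r$, then Lemma~\ref{lem:key} gives $\langle w^j-\rho^j,\rho^j-\chi^x\rangle>\gamma r$. Also $\|w^j-\rho^j\|^2\le n\tau\le Ar$. Projection does not increase the distance to $\chi^x\in\mathcal{K}$, so
\[
D_{j+1}<D_j-2\eta\gamma r+\eta^2Ar=D_j-\gamma^2r/A.
\]
Induction from $D_0\le r$ gives $D_T<0$, which is impossible. The chain bounds therefore form an $\eps$-cover, and Lemma~\ref{lem:cover} shows that the output is correct.

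Finally we count the steps. We have $d<n'\le d+\nu$, so $(n'/d)^d\le e^\nu$. The number of boxes is thus at most
\[
n\,e^d\Bigl(1+\frac{n'}{dAr}\Bigr)^d\le n\,e^{d+\nu}\Bigl(1+\frac1{Ar}\Bigr)^d.
\]
Put $B=(1+\gamma)A/e^2\ge1$. Each box has at most $B^{d+\nu}$ starting vectors, and each of these leads to $T$ steps. The total is at most
\[
Tn\,(eB)^\nu\Bigl(eB+\frac{eB}{Ar}\Bigr)^d
=Tn\,(eB)^\nu\Bigl(eB+\frac{(1+\gamma)^2}{e\eps}\Bigr)^d,
\]
where $T$, $B$ and $\nu$ depend only on $\gamma$.
\end{proof}

\section{Theoretical Analysis}
We now show that no algorithm can do much better. An algorithm may be adaptive and randomised, and is charged only for evaluating $f$ or $g$ at a point. We count its evaluations in the worst case. It must succeed with probability at least $2/3$ on every instance.

The hard instances hide a point $z$ of the simplex $Z=\{z\in\X:|z|=k\}$. For $x\in\X$, put
\[
p=\sum_i(x_i-z_i)^+,\qquad q=\sum_i(z_i-x_i)^+,\qquad s=p-q=|x|-k.
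\]
Note that $s$ does not depend on $z$. Fix $0<R\le k$. Our functions will depend only on $s$ outside the region
\[
W_z=\{x\in\X:\sqrt p+\sqrt q<\sqrt R\},
\]
which contains neither $0$ nor $\kk$. We first show that this region is hard to find.

\begin{lem}\label{lem:rare}
For fixed $x\in\X$ and uniformly random $z\in Z$,
\[
\Pr(x\in W_z)\le\left(\frac{(\sqrt R+\sqrt d)^2}{k}\right)^{d}.
\]
\end{lem}
\begin{proof}
We may assume that $x\in W_z$ for some $z$. Among all such $z$, choose one that maximises $p$. It also maximises $q$, since $p-q$ is fixed. Calling the two maxima $P$ and $Q$, we have $\sqrt P+\sqrt Q<\sqrt R$.

Every $z$ with $x\in W_z$ is determined by the vector $(x_i-z_i)_{i\le d}$. The positive parts of this vector sum to at most $P$, and the negative parts to at most $Q$. Sorting by the number $j$ of non-negative entries, the number of such vectors is at most
\begin{align*}
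\sum_{j=0}^d\binom dj\binom{P+j}j\binom Q{d-j}
&\le\frac1{d!}\sum_{j=0}^d\binom dj^2(P+d)^jQ^{d-j}\\
&\le\frac{(\sqrt{P+d}+\sqrt Q)^{2d}}{d!}\le\frac{(\sqrt R+\sqrt d)^{2d}}{d!}.
\end{align*}
The second inequality bounds a sum of squares by the square of the sum. Dividing by $|Z|=\binom{k+d}d\ge k^d/d!$ gives the result.
\end{proof}

Next we hide a dip in $f$. The building block is a lattice form of the function in \cite{ghim,sf}, with parameters chosen so that the dip just fits inside $W_z$.

\begin{lem}\label{lem:dip}
For $|\theta|\le R$, let $\beta_\theta=(R-\theta)^2/(4R)$ and
\[
f_{z,\theta}(x)=\min\{s,\ \theta,\ p-\beta_\theta\}.
\]
Then $f_{z,\theta}$ is monotone and lattice submodular. It equals $\min\{s,\theta\}$ outside $W_z$, and $f_{z,\theta}(z)=-\beta_\theta$.
\end{lem}
\begin{proof}
If $F$ is monotone and lattice submodular, then so is its truncation at any constant $c$, because
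\[
\partial_i\min\{F,c\}=\min\{\partial_iF,\ (c-F)^+\}.
\]
Both $p$ and $-q$ are monotone modular functions of $x$. The first claim follows by applying this fact twice to
\[
f_{z,\theta}=\min\bigl\{p+\min\{-q,-\beta_\theta\},\ \theta\bigr\}.
\]
Note that $\theta+\beta_\theta=(R+\theta)^2/(4R)\ge0$, which gives the value at $z$. If $f_{z,\theta}(x)\neq\min\{s,\theta\}$, then $q<\beta_\theta$ and $p<\theta+\beta_\theta$. Hence
\[
\sqrt p+\sqrt q<\frac{R+\theta}{2\sqrt R}+\frac{R-\theta}{2\sqrt R}=\sqrt R.\qedhere
\]
\end{proof}

We also hide a peak in $g$. As in the lower bounds for submodular maximisation \cite{nw,fmv}, we use the curvature of a background function to keep the peak submodular. Let $\theta$ be uniform on $[-R/2,R/2]$, and define the concave function
\[
\phi(s)=\mathbb{E}\min\{s,\theta\}=
\begin{cases}
s,&s\le-R/2,\\
-(R/2-s)^2/(2R),&|s|\le R/2,\\
0,&s\ge R/2.
\end{cases}
\]

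\begin{lem}\label{lem:peak}
Let $g_z(x)=\Gamma(p,q)$, where for $p,q\ge0$
\[
\Gamma(p,q)=\begin{cases}-q(1-2p/R),&p+q\le R/2,\\ \phi(p-q),&p+q\ge R/2.\end{cases}
\]
Then $g_z$ is monotone and lattice submodular. It equals $\phi(s)$ outside $W_z$, and $g_z(z)=0$.
\end{lem}
\begin{proof}
On the line $p+q=R/2$ both formulas give $-2q^2/R$. Below this line the partial derivatives satisfy
\[
\Gamma_p=2q/R,\qquad-\Gamma_q=1-2p/R,
\]
and above it $\Gamma_p=-\Gamma_q=\phi'(p-q)$. On the line all of these equal $2q/R$. So $\Gamma_p$ and $-\Gamma_q$ are continuous and non-negative. Both are non-increasing in $p$ and non-decreasing in $q$.

Raising $x_i$ by one increases $p$ by one if $x_i\ge z_i$, and otherwise decreases $q$ by one. Accordingly, $\partial_ig_z(x)$ equals
\[
\int_0^1\Gamma_p(p+t,q)\,dt\qquad\text{or}\qquad\int_0^1-\Gamma_q(p,q-t)\,dt.
\]
In either case it is non-negative, and it does not increase when another coordinate is raised. Finally, $p+q<R/2$ implies $\sqrt p+\sqrt q\le\sqrt{2(p+q)}<\sqrt R$, so $g_z=\phi(s)$ outside $W_z$.
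\end{proof}

A single dip with $\theta=0$ lowers $v$ by $R/4$, and the peak alone lowers it by $R/8$. Averaging the dips over $\theta$ gives them the same background as the peak, which lets us use both together.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $0<\eps<1$ and $k\ge4n^3/\eps$. Any algorithm that finds an $\eps$-solution, or an $\eps$-bound, needs at least
\[
\frac16\Bigl(\frac\alpha\eps\Bigr)^{n-1}-1
\]
evaluations. This holds
\begin{enumerate}
\item[(i)] with $\alpha=13/48$, even if $f$ is monotone and has the same range as $g$;
\item[(ii)] with $\alpha=1/4$, even if $g$ is the known function $\min\{|x|-k,0\}$;
\item[(iii)] with $\alpha=1/8$, even if $f$ is a known linear function.
\end{enumerate}
Moreover, $N(n,\eps)\ge\frac12(4\eps)^{-(n-1)}$.
\end{theorem}
\begin{proof}
Put $R=(1+\frac1{8d})\eps k/\alpha$. If $R>k$, then $(\alpha/\eps)^d<e^{1/8}$ and the claims are trivial, so assume $R\le k$. In each case $R\ge4n^3/\alpha\ge14d^3$. By Lemma~\ref{lem:rare}, a fixed point lies in $W_z$ with probability at most
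\[
\Bigl(\frac Rk\Bigr)^d\Bigl(1+\sqrt{d/R}\Bigr)^{2d}
\le\Bigl(\frac\eps\alpha\Bigr)^d\exp\Bigl(\frac18+\frac2{\sqrt{14}}\Bigr)
\le2\Bigl(\frac\eps\alpha\Bigr)^d=:\zeta.
\]

We use one reference instance, and one hidden instance for each $z\in Z$. The expectation below is over $\theta$ uniform on $[-R/2,R/2]$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|cc|cc}
&\text{reference }f&\text{reference }g&\text{hidden }f&\text{hidden }g\\\hline
\text{(i)}&\phi(s)&\phi(s)&\mathbb{E}f_{z,\theta}&g_z\\
\text{(ii)}&\min\{s,0\}&\min\{s,0\}&f_{z,0}&\min\{s,0\}\\
\text{(iii)}&s/2-R/8&\phi(s)&s/2-R/8&g_z
\end{array}
\]
All these functions are monotone and lattice submodular. By Lemmas~\ref{lem:dip} and~\ref{lem:peak}, each hidden instance agrees with the reference instance outside $W_z$. In particular $G=k$ in every instance, and in (i) the range of $f$ is also $k$.

Each reference instance has $\min v=0$. In (iii) this is because $s/2-R/8$ is the tangent to $\phi$ at $0$. Each hidden instance has $v(z)=-\alpha R<-\eps G$. This is immediate in (ii) and (iii), and in (i) it follows from
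\[
\mathbb{E}\beta_\theta=\frac{R^2+\mathbb{E}\theta^2}{4R}=\frac R4+\frac R{48}=\frac{13R}{48}.
\]
So every $\eps$-solution of a hidden instance lies in $W_z$. Also, no number is an $\eps$-bound for both a hidden instance and the reference instance.

Consider an algorithm that makes at most $L$ evaluations. Run it with the same random bits on the reference instance and on the hidden instance of a uniformly random $z$. The reference run is independent of $z$. The two runs coincide unless the reference run queries a point of $W_z$.

If the algorithm finds $\eps$-solutions, then with probability at least $2/3$ a query or the output of the reference run lies in $W_z$. Thus $(L+1)\zeta\ge2/3$. If it finds $\eps$-bounds, then with probability at least $1/3$ both runs succeed and so differ. Thus $L\zeta\ge1/3$. Either way $L\ge1/(3\zeta)-1$, as claimed.

For the last statement, take $g=\min\{s,0\}$ and $\alpha=1/4$. Any chain meets $Z$ in one point $y$, and its chain bound is $h(x)=-\sum_i(y_i-x_i)^+$. Suppose that $z\in Z$ and $h(z)\ge g(z)-\eps G$. Then at $y$ we have $p=q\le\eps k<R/4$, so $y\in W_z$. One chain bound therefore serves at most a fraction $\zeta$ of $Z$, and an $\eps$-cover has at least $1/\zeta$ members.
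\end{proof}

Part (iii) concerns the subproblem of the SupSub procedure of \cite{mp}, in which $f$ has been replaced by a modular function. So solving even one such subproblem to error $\eps G$ has a cost of the same form. Combining part (i) with Theorem~\ref{thm:upper} gives the following.

\begin{cor}
Fix $0<\eps<13/48$, and let $k=k(n)$ satisfy $k\ge4n^3/\eps$ and $\log k=o(n)$. Let $L_n$ be the least number of evaluations with which an $\eps$-solution can be found. Then
\[
\frac{13}{48\eps}\le\liminf_{n\to\infty}L_n^{1/n}\le\limsup_{n\to\infty}L_n^{1/n}\le\frac{1+o(1)}{e\eps},
\]
where $o(1)$ refers to $\eps\to0$. The same holds for $\eps$-bounds.
\end{cor}

\subsection{Packings of cross-polytopes}
The constant for $N(n,\eps)$ lies between $1/4$ and $1/e$. We now show what an example beating $1/4$ would imply.

Let $\delta_n$ be the greatest density of a packing of $\R^n$ by translates of the $\ell_1$ ball. The Minkowski--Hlawka theorem gives $\delta_n\ge2^{-n}$ \cite{rogers}. We know of no improvement on this by an exponential factor.

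\begin{theorem}\label{thm:packing}
For all $n\ge2$ and $0<\eps<1$,
\[
N(n,\eps)\le e\,n^3\,\delta_n\Bigl(\frac1{2\eps}+n^2\Bigr)^{n-1}.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:boxes} with $\tau=2n\eps$, and fix a box. Write
\[
u(x)=(u_1(x_1),\ldots,u_n(x_n)),\qquad\psi(x)=\tilde g(x)-\frac12\sum_iu_i(x_i).
\]
For $y$ in the box, let $h^y$ be the chain bound $h_\rho$ with $\rho=\chi^y$. Its chain contains $y$, and the entries of $w$ lie in $[0,1]$. So for $x$ in the box, \eqref{eq:gap} gives
\begin{align*}
g(x)-h^y(x)&=\tilde g(x)-\tilde g(y)+\langle w,\chi^y-\chi^x\rangle\\
&\le\tilde g(x)-\tilde g(y)+\sum_i\bigl(u_i(y_i)-u_i(x_i)\bigr)^+\\
&=\psi(x)-\psi(y)+\tfrac12\|u(x)-u(y)\|_1.
\end{align*}
Go through the points of the box in decreasing order of $\psi$. Keep a point $x$ if $\|u(x)-u(y)\|_1>2\eps$ for every point $y$ already kept. Every $x$ then has a kept point $y$ with $\psi(y)\ge\psi(x)$ and $\|u(x)-u(y)\|_1\le2\eps$. Hence the bounds $h^y$ of the kept points, taken over all boxes, form an $\eps$-cover.

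Within one box, the $\ell_1$ balls of radius $\eps$ about the images of the kept points are disjoint. Each has volume $(2\eps)^n/n!$. They lie in a cube of side $\tau+2\eps$, and cubes tile space. So at most
\[
\delta_n\,n!\,(n+1)^n\le e\,\delta_n\,n!\,n^n
\]
points are kept. Multiplying by the number of boxes, which is at most $n(d+1/\tau)^d/d!$, gives the result.
\end{proof}

Let $c_n=\limsup_{\eps\to0}\eps^{n-1}N(n,\eps)$. Theorems~\ref{thm:lower} and~\ref{thm:packing} give
\[
\tfrac12\,4^{-(n-1)}\ \le\ c_n\ \le\ e\,n^3\,\delta_n\,2^{-(n-1)}.
\]
Thus either $c_n^{1/n}\to1/4$, or in infinitely many dimensions cross-polytopes pack exponentially more densely than $2^{-n}$. The larger constant in Theorem~\ref{thm:lower}(i) does not settle this question. There $g$ is hidden, whereas the cover in Theorem~\ref{thm:packing} is built with full knowledge of $g$.

\section{Conclusion}
The additive bound of McMeel and Parpas has error $G$ and costs one submodular minimisation. We have shown that reducing the error to $\eps G$ costs about $(c/\eps)^{n-1}$ evaluations when $\eps$ is small and $k\ge4n^3/\eps$, up to factors polynomial in $n$ and $k$. The number of SubSup steps can be bounded independently of $k$, so it stays bounded as a discretisation is refined.

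The constant $c$ lies between $13/48$ and $1/e$, and its exact value remains open. For the number of chain bounds, the corresponding constant is $1/4$ unless the Minkowski--Hlawka bound for cross-polytopes can be improved exponentially. It would also be interesting to find the base of the exponential when $k$ is fixed, where our lower bound does not apply.

\end{document}
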